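\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The Critical Drift \\ for Vicious Brownian Walkers \\ with a Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\bf Abstract
\end{center}
\noindent
We consider $N$ Brownian particles which start from an absorbing wall and are conditioned to avoid the wall and each other until time $1$. Nagao showed that their large $N$ correlations near the wall describe the crossover between the Bogoliubov-deGennes classes $C$ and $CI$. We determine how large a common drift $v$ this result tolerates. It holds unchanged if and only if $v=o(\sqrt N/\log N)$. Among drifts $v=o(\sqrt N)$, it can be restored by a change of scale exactly when $v$ stays below the window $v=\pi\sqrt N/(\log N-\log\log N+O(1))$. Inside the window we prove convergence to a new one-parameter family of processes. Above it, still for $v=o(\sqrt N)$, the final positions are separated from the wall by a gap asymptotic to $(8/\e)\sqrt N\exp(-\pi\sqrt N/v)$.

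\newpage
\section{Introduction}

Vicious walkers, which go back to Fisher \cite{F}, are random walkers on a line conditioned never to meet. Nagao \cite{N} studied their diffusion scaling limit with a wall and free end points. He evaluated all the dynamical correlation functions and their asymptotic forms near the wall, and identified them with those of a matrix model interpolating between the classes $C$ and $CI$ of Altland and Zirnbauer \cite{AZ}. His walkers step to the left and right with equal probability. In this paper we find out how far that assumption can be relaxed.

Let each of $K$ steps go to the right with probability $(1+v/\sqrt K)/2$. The bias multiplies the weight of a path by a function of its displacement. We take the diffusion scaling limit $K\to\infty$ at fixed $N$, with final time $T=1$. Put
\begin{gather}
h(x)=\prod_{j=1}^N x_j\prod_{j<k}(x_k^2-x_j^2),\\
p_t(a,x)=\frac{\e^{-(x-a)^2/2t}-\e^{-(x+a)^2/2t}}{\sqrt{2\pi t}}.
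\end{gather}
The resulting process $0<X_1(t)<\cdots<X_N(t)$ has, at times $0<t_1<\cdots<t_M=1$, a joint density proportional to
\begin{equation}
h(x^1)\,\e^{-|x^1|^2/2t_1}
\prod_{m=1}^{M-1}\det\big[p_{t_{m+1}-t_m}(x^m_j,x^{m+1}_k)\big]_{j,k}\;
\e^{v\sum_jx^M_j}.
\label{JOINT}
\end{equation}
We take this as the definition of the model. Nagao's model is the case $v=0$. The final positions $y_j=X_j(1)$ have a density proportional to
\begin{equation}
h(y)\prod_{j=1}^N\e^{vy_j-y_j^2/2}.
\label{FINAL}
\end{equation}
They are the positive eigenvalues of a class $CI$ matrix $\mathcal H$ with weight $\exp(-\frac14{\rm Tr}\,\mathcal H^2+\frac v2{\rm Tr}\,|\mathcal H|)$. Without the wall the drift would only translate the walkers, and with fixed end points it would cancel. It matters here because the wall and the free end points are both present.

To observe the walkers near the wall and the final time, we define
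\begin{equation}
\Xi^N_\lambda(u)=\{\lambda X_j(1-u/\lambda^2):1\le j\le N\},\qquad 0\le u<\lambda^2.
\end{equation}
Convergence of such processes means joint convergence in law at finitely many times $u\ge0$, in the vague topology of point configurations on $[0,\infty)$. We write $\Xi_0$ for the limit of $\Xi^N_{\sqrt N}$ with $v=0$. Its correlation functions are the quaternion determinants of \cite[\S4]{N}, in the variables $\upsilon=2u$ and $X=x^2$. Katori and Tanemura \cite[Theorem 2.1]{KT1} proved this for $u>0$ and extended it to generalized meanders.

From now on $v=v_N$ depends on $N$. In the crossover time $1/N$ the drift moves a walker by $v/N$, while the spacing is of order $1/\sqrt N$. One might therefore expect every drift $v=o(\sqrt N)$ to be invisible. This is false. For $v>0$ let
\begin{equation}
\Delta=\frac8\e\sqrt N\,\e^{-\pi\sqrt N/v},\qquad \kappa_N=v\Delta,
\end{equation}
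and put $\kappa_N=0$ for $v\le0$. For $0<\kappa<\infty$, the condition $\kappa_N\to\kappa$ is equivalent to
\begin{equation}
v=\frac{\pi\sqrt N}{\log N-\log\log N+\log(8\pi/\e\kappa)+o(1)}.
\label{WINDOW}
\end{equation}
The following three theorems, which also hold along subsequences, describe the drifts $v=o(\sqrt N)$.

\begin{theorem}\label{T1}
Suppose that $v=o(\sqrt N)$ and $\kappa_N\to0$. Then $\Xi^N_{\lambda_N}$ converges to $\Xi_0$, where
\begin{equation}
\lambda_N=\sqrt N-\frac v\pi\log(|v|\sqrt N)
\label{LAMBDA}
\end{equation}
and $\lambda_N=\sqrt N$ if $v=0$.
\end{theorem}

\begin{theorem}\label{T2}
Suppose that $\kappa_N\to\kappa\in(0,\infty)$. Then $\Xi^N_v$ converges to a process $\Xi_\kappa$ depending only on $\kappa$. Almost surely the number of points of $\Xi_\kappa(0)$ in $[0,L]$ is
\begin{equation}
\frac{2}{\pi^2}L\log\frac{2L}{\e\kappa}+o(L),\qquad L\to\infty,
\label{COUNT}
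\end{equation}
while for $\Xi_0(0)$ it is $2L/\pi+o(L)$. In particular the laws of $\Xi_\kappa(0)$, $\kappa\ge0$, are mutually singular, even after dilations.
\end{theorem}

\begin{theorem}\label{T3}
Suppose that $v=o(\sqrt N)$ and $\kappa_N\to\infty$. Then, in probability, $y_j/\Delta\to1$ for each fixed $j$, and
\begin{equation}
\frac{\#\{j:y_j\le L\Delta\}}{\kappa_N}\to\frac2{\pi^2}\int_1^L{\rm arccosh}\,t\;\dd t,\qquad L\ge1.
\label{ARCCOSH}
\end{equation}
\end{theorem}

Together they give the range of validity of Nagao's limit.

\begin{corollary}\label{COR}
{\rm (i)} For an arbitrary real sequence $v$, the process $\Xi^N_{\sqrt N}$ converges to $\Xi_0$ if and only if $v=o(\sqrt N/\log N)$.

{\rm (ii)} For $v=o(\sqrt N)$, there are scales $\lambda\to\infty$ for which $\Xi^N_\lambda$ converges to $\Xi_0$ if and only if $\kappa_N\to0$.
\end{corollary}

For example, let $v\sim\alpha\sqrt N/\log N$. If $\alpha<\pi$, the crossover takes place with all lengths multiplied by $(1-\alpha/\pi)^{-1}$. If $\alpha>\pi$, the lowest walker ends at height $N^{1/2-\pi/\alpha+o(1)}$.

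The closest earlier work concerns the macroscopic effect of the same tilt. Nadal and Majumdar \cite{NM} studied the center of mass of nonintersecting interfaces above a wall by the Coulomb gas method. They found an essential singularity, caused by a phase transition of infinite order; see also \cite{VMS}. At that level of description, where $v/\sqrt N$ is fixed, the transition is at zero tilt. Our theorems locate it at finite $N$ in the ensemble (\ref{FINAL}) and give its microscopic limit. For an attracting potential, a logarithm in the local scale is known for the unitary Freud ensemble with weight $\e^{-N|x|}$ \cite{KM,CKM}. That is an analogue of Theorem \ref{T1} with $v<0$, where no transition occurs. Hard edge universality theorems for polynomial potentials, such as \cite{RW}, do not apply, because in the variable $\epsilon=y^2$ our potential $\epsilon/2-v\sqrt\epsilon$ is singular at the edge. We know of no earlier result on the window (\ref{WINDOW}) or the processes $\Xi_\kappa$.

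The proofs do not use skew orthogonal polynomials. We combine a loop equation with convexity, as in the theory of $\beta$-ensembles \cite{J,BEY}, and then use the Gibbs property of the limits. For the Gibbs description of log-gases in the bulk, see \cite{DHLM,A}. Monotone comparison has been used to characterize a Gibbs measure by its asymptotics in, for example, \cite{AH}.

In \S2 we reduce the dynamical correlations to the law of the final positions. In \S3 we show that the density of the final positions changes linearly in the logarithm of the distance from the wall. Theorems \ref{T1} and \ref{T2} are proved in \S4, and Theorem \ref{T3} and the corollary in \S5. The letter $C$ denotes constants which may change from line to line.

\section{Dynamical Correlation Functions}

\subsection{Determinant Expressions}

Let us invert time by setting $Z(u)=(1+u)X(1/(1+u))$. For $s>s'>0$ we have
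\[
p_{1/s'-1/s}(z/s,z'/s')=\sqrt{ss'}\,p_{s-s'}(z',z)\,\e^{z^2/2s-z'^2/2s'}.
\]
When this is substituted into (\ref{JOINT}), the Gaussian factors telescope. We find that, given $Z(0)=y$, the process $Z$ is Markov with transition density
\begin{equation}
\frac{h(x)}{h(a)}\det[p_u(a_j,x_k)].
\label{MARKOV}
\end{equation}
This is the class $C$ dynamics of \cite[\S5]{N} in different coordinates. It does not depend on $v$ and it is invariant under Brownian scaling.

For an initial configuration $0<a_1<\cdots<a_N$ define
\[
\Phi(\zeta)=\prod_j\Big(1-\frac{\zeta^2}{a_j^2}\Big),\qquad
Q_j(\zeta)=\frac{2\zeta\,\Phi(\zeta)}{(\zeta^2-a_j^2)\Phi'(a_j)},
\]
and $Q_j^u(x)=\E\,Q_j(x+i\sqrt u\,\mathcal N)$, where $\mathcal N$ is a standard Gaussian variable. The $Q_j$ are odd polynomials of degree $2N-1$ with $Q_j(a_k)=\delta_{jk}$. The map $Q\mapsto Q^u$ is unitriangular and inverts the heat flow. Hence
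\[
\frac{h(x)}{h(a)}=\det[Q^u_j(x_k)],\qquad
\int_0^\infty p_{u'}(x,x')Q_j^{u+u'}(x')\,\dd x'=Q_j^u(x).
\]
By the Eynard-Mehta theorem \cite{EM}, the correlation functions of (\ref{MARKOV}) at positive times are the determinants of the kernel
\begin{equation}
\mathcal K_a(u,x;u',x')=\sum_jp_u(a_j,x)Q_j^{u'}(x')-1_{u>u'}\,p_{u-u'}(x',x).
\end{equation}
In squared variables this is the case $\nu=1/2$ of \cite[Theorem 2.1]{KT2}.

\subsection{Dependence on the Final Positions}

Let $\X$ be the space of nondecreasing sequences $(a_j)_{j\ge1}$ in $(0,\infty]$ with $\sum a_j^{-2}<\infty$, equipped with the distance $\sum|a_j^{-2}-\tilde a_j^{-2}|$. It is complete and separable. A finite configuration is completed by $a_j=\infty$ for $j>N$.

\begin{lemma}\label{LDYN}
If $\lambda\to\infty$ and the law of $\lambda y$ converges on $\X$ to $P$, then $\Xi^N_\lambda$ converges to a process which depends only on $P$.
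\end{lemma}

To prove this, let $\mathcal C$ be the positively oriented boundary of the sector $|\arg z|<\pi/8$. The residue theorem gives
\begin{equation}
\sum_jp_u(a_j,x)Q_j(\zeta)=\frac1{2\pi i}\int_{\mathcal C}
\frac{p_u(z,x)}{\Phi(z)}\;2\zeta\,\frac{\Phi(\zeta)-\Phi(z)}{\zeta^2-z^2}\,\dd z.
\label{CONTOUR}
\end{equation}
On $\mathcal C$ we have $|1-z^2/a_j^2|\ge\max(2^{-1/2},\e^{-C|z|^2/a_j^2})$. On a compact subset of $\X$ the tails of $\sum a_j^{-2}$ are uniformly small. So for every $\varepsilon>0$, uniformly on such a set,
\[
|\Phi(z)|^{-1}\le C_\varepsilon\e^{\varepsilon|z|^2}\quad(z\in\mathcal C),\qquad
|\Phi(\zeta)|\le C_\varepsilon\e^{\varepsilon|\zeta|^2}\quad(\zeta\in\mathbb C).
\]
By Cauchy's estimate the last quotient in (\ref{CONTOUR}) is bounded by $C_\varepsilon\e^{\varepsilon(|z|^2+|\zeta|^2)}$. Since $p_u(z,x)$ has Gaussian decay on $\mathcal C$, dominated convergence applies both to the integral and to the average over $\zeta=x'+i\sqrt{u'}\mathcal N$. Thus, when finite configurations converge in $\X$, their kernels converge locally uniformly to a kernel determined by the limit. By Hadamard's inequality the Fredholm series for the multitime Laplace functionals converge, and the point processes are tight.

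Finally, $\Xi^N_\lambda(u)=t\lambda Z(u/t\lambda^2)$ with $t=1-u/\lambda^2\to1$, and $\lambda Z(\cdot/\lambda^2)$ is the process (\ref{MARKOV}) started from $\lambda y$. We realize the convergence of $\lambda y$ almost surely and average the conditional Laplace functionals. This proves the lemma, including the time $u=0$.

\section{Description in terms of the Resolvent}

\subsection{The Loop Equation}

For ${\rm Re}\,z>0$ we define
\begin{equation}
R(z)=\sum_j\frac z{y_j^2+z^2},\qquad r(z)=\E R(z),\qquad
q(z)=\E\sum_j\frac{y_j}{y_j^2+z^2}.
\end{equation}
For real $\eta$, the quantity $2R(\eta)/\pi$ is an average of the particle density over a distance $\eta$ from the wall. Its fluctuations are bounded uniformly in $N$ and $v$. With $\eta=|z|$ and $\theta=\cos\arg z$, we claim that
\begin{equation}
\E|R(z)-r(z)|^2\le\frac1{\theta^4\eta^2},\qquad
\Var\big(R(\eta)^2\big)\le\frac4{\eta^2}\,\E R(\eta)^2.
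\label{VAR}
\end{equation}

We use the Brascamp-Lieb inequality \cite{BL}: for a density $\e^{-H}$ on a convex domain with positive definite Hessian $H''$, one has $\Var f\le\E\langle\nabla f,(H'')^{-1}\nabla f\rangle$. The Hessian for (\ref{FINAL}) does not involve $v$, and
\begin{align*}
\langle\xi,H''\xi\rangle
&=\sum_j\xi_j^2\Big(1+\frac1{y_j^2}\Big)+\sum_{j<k}\Big[\frac{(\xi_j-\xi_k)^2}{(y_j-y_k)^2}+\frac{(\xi_j+\xi_k)^2}{(y_j+y_k)^2}\Big]\\
&\ge\sum_j\xi_j^2\sum_k\frac1{y_j^2+y_k^2}
\;\ge\;\sum_j\xi_j^2\,\frac{\eta R(\eta)}{y_j^2+\eta^2}.
\end{align*}
Here we used $(y_j\pm y_k)^2\le2(y_j^2+y_k^2)$ and $\eta^2(y_j^2+y_k^2)\le(y_j^2+\eta^2)(y_k^2+\eta^2)$. From $|y^2+z^2|\ge\theta(y^2+\eta^2)$ we get $|\partial R(z)/\partial y_j|\le\theta^{-2}(y_j^2+\eta^2)^{-1}$. So the Brascamp-Lieb integrand for $R(z)$ is at most $\theta^{-4}\eta^{-2}$ at every point. This gives both bounds in (\ref{VAR}).

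The density (\ref{FINAL}) vanishes on the boundary of its domain. We integrate by parts with the vector field $y_j/(y_j^2+z^2)$ and use
\[
\frac1{y_j^2-y_k^2}\Big(\frac{y_j^2}{y_j^2+z^2}-\frac{y_k^2}{y_k^2+z^2}\Big)=\frac{z^2}{(y_j^2+z^2)(y_k^2+z^2)}.
\]
The result is the loop equation
\begin{equation}
r(z)^2+zr(z)+\cE(z)=N-vq(z),
\label{LOOP}
\end{equation}
where
\begin{equation}
\cE(z)=\E(R(z)-r(z))^2+\E\sum_j\frac{z^2}{(y_j^2+z^2)^2},\qquad
|\cE(z)|\le\frac1{\theta^4\eta^2}+\frac{r(\eta)}{\theta^2\eta}.
\label{ERR}
\end{equation}
On the positive axis $\cE\ge0$. We may therefore define $G(\eta)=\sqrt{N-vq(\eta)}>0$, and we have
\begin{equation}
0\le G(\eta)-r(\eta)\le\eta+\frac1\eta,\qquad
\mathbb P(y_1\le\eta)\le4\eta^2G(\eta)^2.
\label{GR}
\end{equation}
The second bound holds because $G^2\ge\E R^2$, and $R(\eta)\ge1/2\eta$ when $y_1\le\eta$.

\subsection{The Logarithmic Profile}

We now show that $G$ is close to
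\begin{equation}
g(\eta)=\sqrt N-\frac v\pi\log\frac{4\sqrt N}{\e\eta}.
\end{equation}
For $v>0$ this equals $(v/\pi)\log(2\eta/\Delta)$.

\begin{lemma}\label{LFLOW}
There are absolute constants $A,C$ with the following property. Let $v=o(\sqrt N)$ and $0<\eta_0=o(\sqrt N)$. Suppose that $g(\eta_0)\ge A|v|$ and $\eta_0g(\eta_0)\ge2$ for large $N$. Then, for each fixed $x\ge1$,
\begin{equation}
|G(x\eta_0)-g(x\eta_0)|\le|v|\big(Cx^{-1/4}+o(1)\big).
\end{equation}
\end{lemma}

The case $v=0$ is trivial, so let $v\ne0$. In the first three steps of the proof we regard all functions as functions of $s=\log\eta$, and a dot denotes $\dd/\dd s$.

\medskip\noindent
{\it Step 1: an equation for $G$.}
Let $\nu$ be the finite measure $\E\sum_jy_j^{-1}\delta_{\log y_j}$. Then
\[
r=\nu*\frac1{2\cosh s},\qquad -\dot q=\nu*\frac1{2\cosh^2s}.
\]
It follows that $0\le-\dot q\le r$, $|\ddot q|\le2r$ and $|\ddot r|\le r$. Since $\dot G=-v\dot q/2G$,
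\begin{equation}
|\dot G|\le\frac{|v|}2,\qquad |\ddot G|\le|v|+\frac{v^2}{4G}.
\label{LIP}
\end{equation}
The Fourier transforms of the two convolution kernels are $\pi/(2\cosh\frac{\pi\xi}2)$ and $\pi\xi/(2\sinh\frac{\pi\xi}2)$. Their ratio is
\[
\xi\coth\frac{\pi\xi}2=\frac2\pi+\frac2\pi\int_0^\infty\frac{1-\cos\xi t}{\sinh^2t}\,\dd t.
\]
Hence $-\dot q=2r/\pi+\cL r$, where
\begin{equation}
\cL f(s)=\frac1\pi\int_0^\infty\frac{2f(s)-f(s+t)-f(s-t)}{\sinh^2t}\,\dd t.
\label{LEVY}
\end{equation}
An integration by parts gives $\cL f=\cT\dot f$, where $\cT$ is the principal value convolution with $k(t)=(\coth t-{\rm sgn}\,t)/\pi$. As $k$ is odd, $\cT$ annihilates constants. Writing $\psi=\dot G-v/\pi$ and $d=G-r$, we obtain
\begin{equation}
\psi=\frac v{2G}\Big(\cT\psi-\frac2\pi d-\cL d\Big),\qquad|\psi|\le|v|.
\label{PSI}
\end{equation}

\medskip\noindent
{\it Step 2: contraction.}
The kernels $\e^{\pm t/2}k(t)$ differ from the truncated Hilbert kernel $1_{|t|<1}/\pi t$ by integrable functions. So $\cT$ is bounded on $L^2(\e^{\pm s}\dd s)$. Splitting a function into its parts on $s<\sigma$ and $s>\sigma$, we find an absolute constant $B\ge1$ such that
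\[
\|\cT f\|_\sigma\le B\|f\|_\sigma,\qquad\|f\|_\sigma^2=\int|f(s)|^2\e^{-|s-\sigma|}\,\dd s,
\]
for every real $\sigma$.

Consider a point $s$ with $G(s)\ge B|v|$ and put $\varepsilon(s)=(\e^s+\e^{-s})/G(s)$. By (\ref{LIP}) we have $|\ddot d|\le CG(s)$ on $[s-1,s+1]$. By (\ref{GR}) we have $0\le d(t)\le\varepsilon(s)G(s)\e^{|t-s|}$ for all $t$. If $\varepsilon(s)\le1$, we split the integral (\ref{LEVY}) at $t=\sqrt{\varepsilon(s)}$ and get $|\cL d(s)|\le CG(s)\sqrt{\varepsilon(s)}$. Therefore
\begin{equation}
|\psi(s)|\le\frac{|\cT\psi(s)|}{2B}+C|v|\sqrt{\varepsilon(s)}.
\label{POINT}
\end{equation}
If $\varepsilon(s)>1$, this inequality follows from $|\psi|\le|v|$.

Let $s_1=\log\sqrt N$. The bound $q\le N/2\eta$ gives $|G(s_1)-\sqrt N|\le|v|/2$. Suppose that $s_0\le s_1$ is such that
\begin{equation}
G\ge B|v|\quad\text{and}\quad\e^sG\ge1\qquad\text{on }[s_0,s_1].
\label{HYP}
\end{equation}
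On this interval $|\dot G/G|\le1/2$, so that $\sqrt{\varepsilon(s)}\le C\chi(s)$ with
\[
\chi(s)=\e^{-(s-s_0)/4}+\e^{-(s_1-s)/4}.
\]
Outside the interval $\chi\ge1$. Thus (\ref{POINT}) holds on the whole line with $\chi$ in place of $\sqrt\varepsilon$. We take the norm $\|\cdot\|_\sigma$ and absorb the term with $\cT\psi$. Since $\chi(s)\le\e^{|s-\sigma|/4}\chi(\sigma)$, this gives
\[
\int_\sigma^{\sigma+1}|\psi|\,\dd s\le C\|\psi\|_\sigma\le C|v|\chi(\sigma).
\]
Now $\psi$ is the derivative of $G-g$. Summing over unit intervals, we find for $s_0\le s\le t\le s_1$
\begin{equation}
|(G-g)(s)-(G-g)(t)|\le C|v|\big(\e^{-(s-s_0)/4}+\e^{-(s_1-t)/4}\big).
\label{INCR}
\end{equation}
Taking $t=s_1$ shows that $|G-g|\le C_1|v|$ on $[s_0,s_1]$, with $C_1$ absolute.

\medskip\noindent
{\it Step 3: verification of (\ref{HYP}).}
Choose $A>2C_1+B$. For large $N$, condition (\ref{HYP}) holds with $s_0=s_1$. Let $s_0$ be the least number in $[\log\eta_0,s_1]$ for which it holds. The function $g$ is monotone, so $g\ge A|v|$ on all of $[\log\eta_0,s_1]$. Consequently $\e^sg$ increases there and is at least $2$. At $s_0$ we then have
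\[
G\ge g-C_1|v|>\max(B|v|,g/2).
\]
Both inequalities in (\ref{HYP}) are thus strict at $s_0$, which forces $s_0=\log\eta_0$.

\medskip\noindent
{\it Step 4: the constant of integration.}
We return to the variable $\eta$ and take $\eta=\delta\sqrt N$ with fixed $\delta>0$. Here $vq=o(N)$, and (\ref{LOOP}) gives $r/\sqrt N\to(\sqrt{4+\delta^2}-\delta)/2$. By the continuity theorem for Stieltjes transforms, the mean empirical distribution of the $y_j/\sqrt N$ tends to $\pi^{-1}\sqrt{4-t^2}\,\dd t$ on $[0,2]$. Hence
\[
\frac{q(\delta\sqrt N)}{\sqrt N}\to
\frac1\pi\Big(\sqrt{4+\delta^2}\,\log\frac{2+\sqrt{4+\delta^2}}\delta-2\Big)
=\frac2\pi\log\frac4{\e\delta}+O(\delta).
\]
Expanding $G=\sqrt{N-vq}$, we obtain $|(G-g)(\delta\sqrt N)|\le|v|(C\delta+o(1))$ for $\delta\le1$. We insert this in (\ref{INCR}) with $s=\log(x\eta_0)$ and $t=\log(\delta\sqrt N)$. Letting $N\to\infty$ and then $\delta\to0$ proves Lemma \ref{LFLOW}.

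\section{Asymptotic Correlations}

We treat Theorems \ref{T1} and \ref{T2} together, with the notation
\[
\begin{array}{llll}
\lambda=\lambda_N,&\gamma=0,&\ell(z)=1&\text{in Theorem \ref{T1}},\\[3pt]
\lambda=v,&\gamma=1,&\ell(z)=\pi^{-1}\log(2z/\kappa)&\text{in Theorem \ref{T2}}.
\end{array}
\]
In both cases $\lambda\to\infty$ and $v/\lambda\to\gamma$. In the second case this follows from (\ref{WINDOW}). In the first, $\lambda\sim\sqrt N$ if $|v|\le N^{1/4}$, and $\lambda\ge\sqrt N$ if $v<-N^{1/4}$, while $\lambda/v=\pi^{-1}\log(8/\e\kappa_N)\to\infty$ if $v>N^{1/4}$. Moreover $g(x/\lambda)/\lambda\to\ell(x)$. In the first case this is seen from
\[
g(x/\lambda)=\lambda-\frac v\pi\log\frac{4\lambda}{\e x|v|}.
\]
Lemma \ref{LFLOW} therefore applies with $\eta_0=x_0/\lambda$ for a large constant $x_0$, and
\begin{equation}
\limsup_{N\to\infty}\Big|\frac{G(x/\lambda)}\lambda-\ell(x)\Big|\le Cx^{-1/4},\qquad x\ge x_0.
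\label{LOCAL}
\end{equation}
When $\gamma=1$, the constants $x_0,C$ can be chosen locally uniformly in $\kappa\in(0,\infty)$.

\subsection{Tightness}

Put $x_j=\lambda y_j$ and let $n(L)$ count the $x_j\le L$. In the rest of this section $R$, $r$ and $\cE$ are formed from the $x_j$ instead of the $y_j$. The bounds (\ref{VAR}) and (\ref{ERR}) keep their form under this rescaling. From (\ref{GR}), (\ref{LIP}) and (\ref{LOCAL}), for large $N$,
\[
\mathbb P(x_1\le x)\le Cx^2(1+|\log x|)^2,\qquad x\le1.
\]
We also have
\[
n(L)\le2LR(L),\qquad\sum_{x_j>L}x_j^{-2}\le\frac{2R(L)}L,
\]
and $\limsup_Nr(L)\le C\log L$ for large $L$. These bounds show that the laws of $(x_j)$ are tight on $\X$.

Let $P$ be a subsequential limit and $\mu$ its mean counting measure. The functionals $R(z)$ are continuous on $\X$. Their fourth moments are bounded, by (\ref{VAR}) and $|R(z)|\le R(|z|)/\theta$. Hence their first and second moments converge, and the first bound of (\ref{VAR}) and the bound (\ref{ERR}) hold under $P$. From here on expectations refer to $P$. The limit of $G(x/\lambda)^2/\lambda^2$ is
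\begin{equation}
\Gamma(x)=r(x)^2+\cE(x)=\E\Big[R(x)^2+\sum_j\frac{x^2}{(x_j^2+x^2)^2}\Big],
\label{GAMMA}
\end{equation}
and (\ref{GR}), (\ref{LOCAL}) yield
\begin{equation}
\sqrt{\Gamma(x)}=\ell(x)+O(x^{-1/4}),\qquad r(x)=\ell(x)+O(x^{-1/4}).
\label{RASY}
\end{equation}
Subtracting the loop equations at two points and passing to the limit, we get
\begin{equation}
r(z)^2+\cE(z)-r(L)^2-\cE(L)=-\gamma\int\Big(\frac t{t^2+z^2}-\frac t{t^2+L^2}\Big)\mu(\dd t).
\label{LIMLOOP}
\end{equation}

\subsection{The Counting Function}

We prove that $P$-almost surely
\begin{equation}
n(L)=m(L)+o(L),\qquad
m(L)=\frac1\pi\int_{-\pi/2}^{\pi/2}L\e^{i\varphi}\ell(L\e^{i\varphi})\,\dd\varphi.
\label{NL}
\end{equation}
The function $m(L)$ equals $2L/\pi$ for $\gamma=0$, and the main term of (\ref{COUNT}) for $\gamma=1$. In the latter case we need the second term of the asymptotics, so we first extend (\ref{RASY}) off the real axis.

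For $|z|=L$ and ${\rm Im}\,z\ge0$ we have
\begin{equation}
\frac t{t^2+z^2}=\frac1{t-iz}-\frac{iz}{t^2+z^2},\qquad
\Big|\frac1{t-iz}-\frac t{t^2+L^2}\Big|\le\frac L{t^2+L^2},
\label{SPLIT}
\end{equation}
where the inequality amounts to $|L^2+itz|\le L|t-iz|$. Using also complex conjugation, we deduce from (\ref{LIMLOOP}) that
\begin{equation}
|r(z)^2-r(L)^2|\le\gamma\big(|r(z)|+r(L)\big)+|\cE(z)|+\cE(L),\qquad|z|=L.
\label{ARC}
\end{equation}
Let $\cos\varphi_L=L^{-1/4}$ and consider the arc $z=L\e^{i\varphi}$, $|\varphi|\le\varphi_L$. On it $\cE(z)\to0$ uniformly as $L\to\infty$, by (\ref{ERR}). If $\gamma=0$, then $r(z)$ is bounded there by (\ref{ARC}). If $\gamma=1$, a point with $|r(z)-r(L)|=2$ would give $4r(L)-4\le2r(L)+3$, which is false for large $L$. By continuity $|r(z)-r(L)|<2$ on the whole arc. In both cases $r-\ell$ is uniformly bounded on the arcs, and it tends to zero on the real axis. Vitali's theorem, applied to $z\mapsto(r-\ell)(Lz)$, shows that it tends to zero along every ray in the right half plane.

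We now use a contour integral of Pleijel's type \cite{P},
\[
S(L)=\frac1\pi\int_{-\varphi_L}^{\varphi_L}L\e^{i\varphi}R(L\e^{i\varphi})\,\dd\varphi
=\sum_j\frac1\pi\arg\big(x_j^2+L^2\e^{2i\varphi_L}\big).
\]
Dominated convergence gives $\E S(L)=m(L)+o(L)$, and (\ref{VAR}) gives $\Var S(L)\le L$. By the Chebyshev inequality and the Borel-Cantelli lemma, almost surely $S(L)=m(L)+o(L)$ and $R(L)=O(\log L)$ along the squares $L=1,4,9,\dots$.

Put $b=L^{-1/8}$. Each term of $S(L)$ lies in $[0,1]$. If $|x_j-L|\ge bL$, then $|x_j^2-L^2|\ge b(x_j^2+L^2)/3$, while $|\e^{2i\varphi_L}+1|=2b^2$. So the $j$-th term then differs from $1_{x_j<L}$ by at most $CbL^2/(x_j^2+L^2)$. Consequently
\[
n((1-b)L)-CbLR(L)\le S(L)\le n((1+b)L)+CbLR(L).
\]
As $n$ is monotone and $m(L+O(L^{7/8}))=m(L)+o(L)$, we obtain (\ref{NL}).

\subsection{Monotonicity}

For a weight $w\ge0$ on $(0,\infty)$, let $P^n_w$ be the law with density proportional to $\prod_jw(x_j)\prod_{j<k}(x_k^2-x_j^2)_+$ on $(0,\infty)^n$. We write $\preceq$ for the coordinatewise stochastic order. Then
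\begin{equation}
\tilde w(t')w(t)\ge\tilde w(t)w(t')\ \text{ for all }t<t'
\quad\Longrightarrow\quad P^n_w\preceq P^n_{\tilde w}.
\label{MONO}
\end{equation}
This follows from the Holley-Preston inequality \cite{KR}, which states that two probability densities with $\tilde f(x\vee x')f(x\wedge x')\ge\tilde f(x)f(x')$ are stochastically ordered. Each pair factor satisfies this lattice inequality, because it is a log-concave function of $x_k^2-x_j^2$.

At finite $N$, the law of $(x_1,\dots,x_n)$ given the other points is $P^n_w$ with
\[
w(t)=t\,\e^{vt/\lambda-t^2/2\lambda^2}\prod_{j>n}(1-t^2/x_j^2)_+ .
\]
This law is continuous in $v/\lambda$, $1/\lambda$ and $(x_j)_{j>n}\in\X$ wherever $x_{n+1}<\infty$. By (\ref{NL}) all the $x_j$ are finite under $P$. So $P$ has the same Gibbs property, with
\begin{equation}
w(t)=t\,\e^{\gamma t}\prod_{j>n}(1-t^2/x_j^2)_+ .
\label{GIBBS}
\end{equation}

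\begin{lemma}\label{LORDER}
Let $P$ and $\tilde P$ have the Gibbs property (\ref{GIBBS}) for every $n$, with the same $\gamma$. Suppose that independent samples almost surely satisfy $x_j\le\tilde x_j$ for all large $j$. Then $P\preceq\tilde P$.
\end{lemma}

Indeed, let $f$ be a bounded increasing function of finitely many coordinates. On the event that $x_j\le\tilde x_j$ for all $j>n$, the two weights (\ref{GIBBS}) satisfy (\ref{MONO}), and the conditional expectations of $f$ are ordered. The probability of this event tends to one as $n\to\infty$.

\subsection{The Case $\kappa=0$}

Let $P$ and $\tilde P$ be subsequential limits for any two sequences of drifts as in Theorem \ref{T1}. Under both, $x_j/j\to\pi/2$ by (\ref{NL}). For $\gamma=0$ the Gibbs property is invariant under dilations. By Lemma \ref{LORDER}, $P$ is dominated by the dilation of $\tilde P$ by any factor greater than one. Letting the factor tend to one and exchanging the roles, we get $P=\tilde P$.

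So $\lambda_Ny$ converges in law on $\X$, and the limit is the same as for $v=0$. Lemma \ref{LDYN} now gives Theorem \ref{T1}.

\subsection{The Case $0<\kappa<\infty$}

Dilations no longer preserve (\ref{GIBBS}), and we vary $\kappa$ instead. Let $P$ be a subsequential limit with parameter $\kappa$. Let $\tilde P$ be one with parameter $\tilde\kappa\in(\kappa,2\kappa)$, which exists by (\ref{WINDOW}) and tightness. By (\ref{NL}),
\[
n(L)-\tilde n(L)=\frac2{\pi^2}L\log\frac{\tilde\kappa}\kappa+o(L)
\]
is eventually positive. Thus $P\preceq\tilde P$ by Lemma \ref{LORDER}. By Strassen's theorem we can couple the two laws so that $x_j\le\tilde x_j$ for all $j$.

We show that the coupled configurations are close. For $0<x'<x$, equation (\ref{LIMLOOP}) reads
\[
\Gamma(x)-\Gamma(x')=\E\sum_j\Big(\frac{x_j}{x_j^2+x'^2}-\frac{x_j}{x_j^2+x^2}\Big).
\]
The functional in (\ref{GAMMA}) is decreasing in each $x_j$, so $\Gamma(x')\ge\tilde\Gamma(x')$. We subtract the identities for $P$ and $\tilde P$ and let $x'\downarrow0$. The right hand sides increase to finite limits, and we obtain
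\[
\E\sum_j\big(\phi_x(x_j)-\phi_x(\tilde x_j)\big)\le\Gamma(x)-\tilde\Gamma(x),\qquad
\phi_x(t)=\frac1t-\frac t{t^2+x^2}.
\]
The function $-\phi_x'(t)=t^{-2}+(x^2-t^2)/(t^2+x^2)^2$ is nonnegative, and it is at least $t^{-2}$ for $t\le x$. Put $f_L(t)=(1/t-1/L)_+$. For large $x\ge L$ we conclude from (\ref{RASY}) that
\begin{equation}
\E\sum_j|f_L(x_j)-f_L(\tilde x_j)|\le\Gamma(x)-\tilde\Gamma(x)\le C\big(\tilde\kappa-\kappa+x^{-1/4}\big)\log x,
\label{CLOSE}
\end{equation}
where $C$ depends only on $\kappa$.

Any two subsequential limits with parameter $\kappa$ satisfy (\ref{CLOSE}) with the same $\tilde P$. The right hand side is made arbitrarily small by first taking $x$ large and then $\tilde\kappa$ close to $\kappa$. So the two limits give the same law to $(f_L(x_j))_{j\ge1}$ for every $L$, and they coincide. Hence $vy$ converges in law on $\X$ to a limit depending only on $\kappa$. Lemma \ref{LDYN} and (\ref{NL}) complete the proof of Theorem \ref{T2}.

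\section{Detachment from the Wall}

\subsection{The Density near the Gap}

Assume that $v=o(\sqrt N)$ and $\kappa_N\to\infty$. Note that $\Delta=o(v)$. We now put $x_j=y_j/\Delta$ and $\mu_N=\kappa_N^{-1}\sum_j\delta_{x_j}$. With $R$ as in \S3,
\[
\frac{R(\Delta z)}v=\int\frac z{t^2+z^2}\,\mu_N(\dd t).
\]
By (\ref{VAR}) the variance of this quantity is $O(\kappa_N^{-2})$ for fixed $z$. Lemma \ref{LFLOW} applies with $\eta_0=x_0\Delta$ for a large constant $x_0$. Together with (\ref{GR}), it shows that the mean at $z=x\ge x_0$ is $\pi^{-1}\log2x+O(x^{-1/4})+o(1)$. In particular the measures $\E\mu_N(\dd t)/(1+t^2)$ are bounded and tight on $[0,\infty)$.

Let $\mu(\dd t)/(1+t^2)$ be a subsequential limit and redefine $r(z)=\int z(t^2+z^2)^{-1}\mu(\dd t)$. Then $r(x)=\pi^{-1}\log2x+o(1)$ as $x\to\infty$. Dividing (\ref{LOOP}) by $v^2$, we find that (\ref{LIMLOOP}) holds with $\gamma=1$ and $\cE=0$. It shows that $r$ is nondecreasing on the positive axis, and (\ref{ARC}) gives $|r(z)|\le r(|z|)+1$. By (\ref{SPLIT}) it can also be written as
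\[
\Big(r(z)-\frac i2\Big)^2=r(1)^2-\frac14-\int\Big(\frac1{t-iz}-\frac t{t^2+1}\Big)\mu(\dd t).
\]
The right hand side is analytic across the positive imaginary axis and real on it. So $r$ extends continuously to this half axis, and at each of its points either ${\rm Re}\,r=0$ or ${\rm Im}\,r=1/2$. In both cases $\sinh\pi r$ is purely imaginary. By conjugation the same is true on the negative imaginary axis.

By Schwarz reflection, $\sinh\pi r(z)$ extends to an odd analytic function on $\mathbb C\setminus\{0\}$. It is bounded near $0$ and $O(|z|)$ at infinity, so it is a multiple of $z$. The behavior on the real axis fixes the multiple, and we find
\begin{equation}
r(z)=\frac1\pi\,{\rm arcsinh}\,z,\qquad
\mu(\dd t)=\frac2{\pi^2}\,{\rm arccosh}\,t\;1_{t>1}\,\dd t.
\label{MU}
\end{equation}
Since the variances vanish, $\mu_N(\dd t)/(1+t^2)$ converges weakly in probability to $\mu(\dd t)/(1+t^2)$. This proves (\ref{ARCCOSH}). It also shows that $\mathbb P(x_j>L)\to0$ for every fixed $j$ and $L>1$.

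\subsection{The Lowest Walker}

It remains to exclude isolated walkers inside the gap. Fix $0<b<1$ and define $c>0$ by
\[
1-3c=\frac2\pi\arcsin b=\int\frac{2b}{t^2-b^2}\,\mu(\dd t),
\]
where the second equality is (\ref{MU}) at $z=ib$. Let $0<\varepsilon<cb^2/5$ and $n=\lfloor\varepsilon\kappa_N\rfloor$. With probability tending to one,
\[
x_{n+1}>\frac{1+b}2,\qquad\sum_{j>n}\frac{2b}{x_j^2-b^2}\le(1-2c)\kappa_N.
\]
Given such values of $(x_j)_{j>n}$, the first $n$ points have the law $P^n_w$ with $w(t)=t\,\e^{\kappa_Nt-\Delta^2t^2/2}\prod_{j>n}(x_j^2-t^2)_+$. As $\Delta^2=o(\kappa_N)$, we have for large $N$
\[
\frac{\dd}{\dd t}\log\frac{w(t)}t\ge2c\kappa_N-\Delta^2\ge c\kappa_Nt,\qquad0<t<b.
\]
By (\ref{MONO}), $P^n_w$ dominates $P^n_{w_0}$, where $w_0(t)=t\,\e^{c\kappa_Nt^2/2}1_{t<b}$.

Under $P^n_{w_0}$, the variables $\omega_j=c\kappa_N(b^2-x_j^2)$ have a density proportional to $\prod_j\e^{-\omega_j/2}\prod_{j<k}|\omega_j-\omega_k|$ on $0<\omega_j<c\kappa_Nb^2$. They are thus the eigenvalues of $YY^{\rm T}$, where $Y$ is an $n\times(n+1)$ standard real Gaussian matrix, conditioned to be less than $c\kappa_Nb^2$. This threshold exceeds $5n$. The largest eigenvalue of $YY^{\rm T}/n$ tends to $4$ in probability \cite{G}. So $\max_j\omega_j\le5n$, and hence $x_1^2\ge b^2-5\varepsilon/c$, with probability tending to one. Letting $\varepsilon\to0$ and then $b\to1$ finishes the proof of Theorem \ref{T3}.

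\subsection{The Range of Validity of the Crossover}

We finally prove Corollary \ref{COR}. Sufficiency in (ii) is Theorem \ref{T1}. Conversely, convergence to $\Xi_0$ at any scale implies that the ratios $y_j/y_1$ converge jointly in law to those of $\Xi_0(0)$, which almost surely grow linearly in $j$. If $\kappa_N\to\kappa\in(0,\infty]$ along a subsequence, the limiting ratios are $o(j)$, by Theorem \ref{T2} or \ref{T3}. This proves (ii).

If $v=o(\sqrt N/\log N)$, then $\kappa_N\to0$ and $\lambda_N/\sqrt N\to1$. So $\sqrt Ny$ has the same limit on $\X$ as $\lambda_Ny$, and Lemma \ref{LDYN} gives sufficiency in (i). Otherwise there are $\alpha\in(0,\pi)$ and a subsequence along which either $v\ge\alpha\sqrt N/\log N$ or $v\le-\alpha\sqrt N/\log N$. Let $x_1$ be the lowest point of $\Xi_0(0)$. For the drifts $\pm\alpha\sqrt N/\log N$, Theorem \ref{T1} shows that $\sqrt Ny_1$ converges in law to $x_1/(1\mp\alpha/\pi)$. By (\ref{MONO}), $y_1$ is stochastically increasing in $v$. If $\sqrt Ny_1$ converged to $x_1$ for the given drifts, a random variable in $(0,\infty)$ would dominate a strictly larger multiple of itself. That is impossible, and (i) follows.

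\section{Conclusion}

We have determined the stability of the $C$ to $CI$ crossover of vicious Brownian walkers under a common drift. Each factor $\e$ in the distance from the wall changes the final density by about $2v/\pi$, and about $\log N$ such factors separate the macroscopic scale from the spacing. This is why Nagao's limit holds unchanged only for $v=o(\sqrt N/\log N)$. For $v=o(\sqrt N)$, the accumulated change amounts to a rescaling below the window (\ref{WINDOW}), produces the processes $\Xi_\kappa$ inside it, and opens a gap above it.

All our results concern the diffusion scaling limit, taken before $N\to\infty$. The processes $\Xi_\kappa$ were obtained as limits, and we have not found closed formulas for their correlation functions. It would be interesting to obtain their quaternion kernels explicitly.

\begin{thebibliography}{99}
\bibitem{F} M.E. Fisher, J. Stat. Phys. {\bf 34} (1984) 667.
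\bibitem{N} T. Nagao, Dynamical correlations for vicious random walk with a wall, arXiv:cond-mat/0301547.
\bibitem{AZ} A. Altland and M.R. Zirnbauer, Phys. Rev. B {\bf 55} (1997) 1142.
\bibitem{KT1} M. Katori and H. Tanemura, Infinite systems of non-colliding generalized meanders and Riemann-Liouville differintegrals, arXiv:math/0506187.
\bibitem{NM} C. Nadal and S.N. Majumdar, Nonintersecting Brownian interfaces and Wishart random matrices, arXiv:0903.1494.
\bibitem{VMS} A. Valov, B. Meerson and P.V. Sasorov, Large deviations and phase transitions in spectral linear statistics of Gaussian random matrices, J. Phys. A {\bf 57} (2024).
\bibitem{KM} T. Kriecherbauer and K.T.-R. McLaughlin, Int. Math. Res. Not. (1999) 299.
\bibitem{CKM} T. Claeys, I. Krasovsky and O. Minakov, Weak and strong confinement in the Freud random matrix ensemble and gap probabilities, arXiv:2209.07253.
\bibitem{RW} B. Rider and P. Waters, Universality of the stochastic Bessel operator, arXiv:1610.01637.
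\bibitem{J} K. Johansson, Duke Math. J. {\bf 91} (1998) 151.
\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, Duke Math. J. {\bf 163} (2014) 1127.
\bibitem{DHLM} D. Dereudre, A. Hardy, T. Lebl\'e and M. Ma\"{\i}da, DLR equations and rigidity for the Sine-beta process, arXiv:1809.03989.
\bibitem{A} T. Assiotis, Uniqueness for DLR equations of ${\rm Sine}_\beta$, arXiv:2609.06832.
\bibitem{AH} A. Aggarwal and J. Huang, Strong characterization for the Airy line ensemble, arXiv preprint (2023).
\bibitem{EM} B. Eynard and M.L. Mehta, J. Phys. A {\bf 31} (1998) 4449.
\bibitem{KT2} M. Katori and H. Tanemura, Noncolliding squared Bessel processes, arXiv:1008.0144.
\bibitem{BL} H.J. Brascamp and E.H. Lieb, J. Funct. Anal. {\bf 22} (1976) 366.
\bibitem{P} \AA. Pleijel, Israel J. Math. {\bf 1} (1963) 166.
\bibitem{KR} S. Karlin and Y. Rinott, J. Multivariate Anal. {\bf 10} (1980) 467.
\bibitem{G} S. Geman, Ann. Probab. {\bf 8} (1980) 252.
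\end{thebibliography}

\end{document}
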